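# A Short Proof That the Weighted Uni-Dimensional Similarities Problem with Least Absolute Value Metric Is *NP*-Hard, Even for Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Ritchey and Thompson: the weighted uni-dimensional similarities problem with least absolute value metric (USPAM) is *NP*-hard, even when every weight and every distance is 0 or 1. Their reduction from the simple max cut problem is retained. Their proof of its correctness, which uses linear programming, total unimodularity and a repeated folding argument with two cases, is replaced by one inequality and its integral over the unit interval. The averaging device is a known one from randomized rounding. The only result assumed is the *NP*-completeness of simple max cut.

Keywords: Uni-dimensional scaling, *NP*-Hard, Simple Max Cut, Rounding

## 1. Problem Description

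An instance of USPAM consists of a distance $d_{ij}\ge 0$ and a weight $w_{ij}\ge 0$, both rational, for each pair $1\le i<j\le m$. The task is to choose real numbers $z_1,\dots,z_m$ which minimize

$$W(z)=\sum_{i<j} w_{ij}\,\bigl|\,d_{ij}-|z_j-z_i|\,\bigr| . \tag{1}$$

The data are called *binary* if all the $d_{ij}$ and $w_{ij}$ belong to $\{0,1\}$.

Ritchey and Thompson, 1990, proved that USPAM is *NP*-hard. Their instances have binary data, so their proof also gives hardness in the strong sense. It is this full form of the theorem that is proved here. The difficulty is that the $z_i$ range over the whole line, and one must show that this freedom gives no advantage over using only the points 0 and 1. Other hardness proofs, and the sources of the method, are discussed after the theorem.

## 2. A Preliminary Identity

As usual, $\lfloor a\rfloor$ is the greatest integer not exceeding $a$.

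**LEMMA.** For all real $a$ and $b$,

$$\int_0^1 \bigl|\lfloor a+t\rfloor-\lfloor b+t\rfloor\bigr|\,dt=|a-b| .$$

**PROOF.** For $0\le t<1$, the function $\lfloor a+t\rfloor$ equals $\lfloor a\rfloor+1$ on an interval of length $a-\lfloor a\rfloor$ and equals $\lfloor a\rfloor$ elsewhere. Its integral is therefore $a$, and likewise that of $\lfloor b+t\rfloor$ is $b$. The difference of the two functions never changes sign, so the identity follows. ∎

## 3. The Simple Maximum Cut Problem

Let $G$ be a simple graph with nodes $1,\dots,m$ and edge set $E$. Each edge is written once, as $(i,j)$ with $i<j$. When the nodes are split into two sets, one of which may be empty, an edge is *internal* if both its ends lie in the same set. Let $u(G)$ be the least number of internal edges over all splits.

The simple max cut problem asks, given $G$ and an integer $k$, whether some split has at least $k$ edges joining its two sets, that is, whether $u(G)\le |E|-k$. This problem is *NP*-complete; see Garey, Johnson and Stockmeyer, 1976.

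## 4. Reduction of the Simple Maximum Cut Problem to USPAM with Binary Data

**THEOREM.** USPAM is *NP*-hard, even when $d_{ij}=w_{ij}\in\{0,1\}$ for all $i<j$.

**PROOF.** Given $G$, put $d_{ij}=w_{ij}=1$ on the edges and $d_{ij}=w_{ij}=0$ on all other pairs, so that

$$W(z)=\sum_{(i,j)\in E}\bigl|\,1-|z_j-z_i|\,\bigr| .$$

It suffices to show that $\min W=u(G)$. Placing the two sets of a best split at 0 and 1 gives $W=u(G)$.

Now let $z$ be arbitrary, and number the nodes so that $z_1\le\dots\le z_m$. For any $t\in[0,1]$, split the nodes according to the parity of $\lfloor z_i+t\rfloor$. If the edge $(i,j)$ is internal, then the integer $\lfloor z_i+1+t\rfloor-\lfloor z_j+t\rfloor$ is odd, and so has absolute value at least 1. Hence

$$u(G)\le\sum_{(i,j)\in E}\bigl|\lfloor z_i+1+t\rfloor-\lfloor z_j+t\rfloor\bigr| . \tag{2}$$

Integrating (2) over $t\in[0,1]$ by the Lemma gives

$$u(G)\le\sum_{(i,j)\in E}|z_i+1-z_j|=W(z). \qquad ∎$$

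The theorem does not depend on the two remarks which follow.

**Remark 1.** The same argument shows that if all $d_{ij}\in\{0,1\}$, then for arbitrary nonnegative weights (1) has a minimizer in $\{0,1\}^m$. This contains Lemma 2 of Ritchey and Thompson.

To see it, take any $z$, numbered in nondecreasing order, and let $x_i(t)\in\{0,1\}$ be the parity of $\lfloor z_i+t\rfloor$. For $i<j$, the number $\bigl|d_{ij}-|x_j(t)-x_i(t)|\bigr|$ is 0 or 1. It has the same parity as the integer $\lfloor z_i+d_{ij}+t\rfloor-\lfloor z_j+t\rfloor$, and so is at most the absolute value of that integer. Multiplying by $w_{ij}$, summing and integrating gives

$$\min_{x\in\{0,1\}^m}W(x)\le\int_0^1W(x(t))\,dt\le\sum_{i<j}w_{ij}\,|z_i+d_{ij}-z_j|=W(z).$$

**Remark 2.** By Remark 1, binary data admit a perfect fit, $W=0$, exactly when the congruences $x_i+x_j\equiv d_{ij}\pmod 2$, taken over the pairs with $w_{ij}=1$, have a common solution. Gaussian elimination decides this in polynomial time. Thus, unless $P=NP$, the binary case cannot be proved hard by a reduction to the question of perfect fit.

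The closest earlier work is that of Ritchey and Thompson, 1990, to whom both the instance above and the equality $\min W=u(G)$ are due. They reach the lower bound in stages. For each ordering of the points they write a linear program, and they invoke total unimodularity to obtain an integral optimum. They translate this optimum so that it starts at 0. They then repeatedly move the rightmost points two units to the left, checking in two cases that $W$ does not increase. Inequality (2) replaces all of these stages. It holds for every $z$, so no optimum has to be found and then modified. The use of parity is suggested by their proof, since their moves eventually send each integer to its residue modulo 2.

The best known short argument in this area is the reduction from Partition found by Saxe, 1979, and independently by Yemini; see Kupperschmitt and Liberti, 2026, for the history. A cycle with edge lengths $a_1,\dots,a_n$ fits perfectly on the line exactly when $\sum\pm a_i=0$ for some choice of signs. This is at least as brief as the proof above, but it establishes less. It needs large distances and gives only weak *NP*-hardness, and by Remark 2 the method does not extend to binary data.

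Saxe also proved strong *NP*-hardness of perfect fit, by a reduction from 3-satisfiability. That reduction uses a gadget with eight new nodes for each clause, and further gadgets to bring the distances into $\{1,2\}$. Kupperschmitt and Liberti supply the case analysis. Remark 2 applies to this method as well. Barthélemy and Brucker, 2001, obtained hardness of $L_1$ uni-dimensional scaling by viewing it as a clustering problem, and Cayton and Dasgupta, 2006, proved hardness with all weights equal to 1 for a family of loss functions. These results concern other restrictions on the data, and they are not reproved here.

The averaging idea is not new. Bertsimas, Teo and Vohra, 1999, used dependent rounding, such as rounding all variables at one random threshold, to prove the integrality of polyhedra. If the line is wound around a circle of circumference 2, the split used in (2) is the one made by a random diameter. This is the planar case of the hyperplane rounding of Goemans and Williamson, 1995. Erementchouk, Shukla and Mazumder, 2023, Section 3.3, use that rounding to show that maximizing the sum of the circular distances along the edges is an exact relaxation of max cut. The contribution of the present paper is to apply the device to the objective (1), which, as far as I know, has not been done before.

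## 5. Conclusions

The *NP*-hardness of USPAM with binary data follows from that of simple max cut by two elementary facts: an odd integer has absolute value at least 1, and the mean of $\lfloor a+t\rfloor$ over $0\le t\le 1$ is $a$. No gadget, linear program or induction is required. The same facts show that when all distances are 0 or 1, the two locations 0 and 1 suffice for an optimal solution under any nonnegative weights.
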